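# When Overfitting Beats the Information Exponent: A $d$ versus $d^{k-1}$ Dichotomy for Full-Batch Gradient Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

One-pass SGD needs about $d^{k-1}$ samples to learn a $d$-dimensional Gaussian single-index model with information exponent $k\ge3$. We determine what happens when the same loss is minimized by full-batch spherical gradient flow from a random start. We consider arbitrary even targets and smooth losses with $\mathbb E\,\ell''^2<\mathbb E\,\ell'^2$, a class that includes a GELU neuron trained on the correlation loss. The answer depends on one explicit Gaussian integral $\Lambda$. If $\Lambda>1$, then $O(d)$ samples and $O(\log d)$ time suffice, however large $k$ is. If $\Lambda<1$, the flow stays uninformative forever when $d\lesssim n\ll d^{k-1}$, and it succeeds when $n\gg d^{k-1}$. Neither the population loss nor the generative exponent determines which case occurs. We also give, for every even $k$, a matched student and teacher whose empirical landscape is benign at $n=O(d)$. Finally, we prove an $O(\log d)$ runtime for $k=2$, answering a question of Kovačević et al. (2026).

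## 1 Introduction

How much does a gradient method gain by revisiting its data? The Gaussian single-index model is a good place to ask, because the cost of a single pass is known. We observe $n$ independent samples
$$x_i\sim\mathcal N(0,I_d),\qquad y_i\sim \mathsf P\big(\,\cdot\mid|\langle x_i,\theta^\star\rangle|\,\big),\qquad\|\theta^\star\|=1.\tag{1}$$
The target is *even*: the label ignores the sign of $\langle x_i,\theta^\star\rangle$. One-pass SGD is governed by the *information exponent* $k$, the order to which the population loss is flat at directions orthogonal to $\theta^\star$. It needs $d\log d$ samples when $k=2$ and $d^{k-1}$ samples when $k\ge3$ (Ben Arous et al., 2021).

Even targets are the difficult case for data reuse. With $n\asymp d$ samples, a bounded number of full-batch steps achieves no correlation with $\theta^\star$ (Dandi et al., 2024). Any gain must come from a diverging time horizon. Kovačević et al. (2026) established such a gain for a truncated quadratic link, where $k=2$. They showed that full-batch spherical gradient flow needs only $O(d)$ samples, which saves a logarithm. They left open, among others, two questions:

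1. *Does full-batch training gain more when the information exponent is higher?*
2. *How long does the spherical flow take to find the signal?*

The first question is of a different nature from the case $k=2$. When $k=2$, the population loss has a strict saddle, and it suffices to show that sampling noise does not destroy it. When $k\ge4$, the population gradient and Hessian vanish on the whole equator $\{\theta\perp\theta^\star\}$. Near the initialization, the landscape is pure sampling noise to second order.

### 1.1 Our contributions

We show that this noise decides the outcome. The flow first overfits and approaches a critical point near the equator. The noise there is not isotropic, because its variance depends on the labels. It either pushes the flow towards $\pm\theta^\star$ or holds it in place.

Section 3 treats losses with $\mathbb E\ell''^2<\mathbb E\ell'^2$ and identifies the number $\Lambda$, defined in (4), that separates the two behaviors.

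- If $\Lambda>1$, the flow reaches error $O(d/n)$ from $O(d)$ samples in time $O(\log d)$ (Theorem 1). The gain over one-pass SGD on the same loss is a factor $d^{k-2}$.
- If $\Lambda<1$, unlimited reuse does not improve the exponent. The threshold is $n\asymp d^{k-1}$, with no logarithmic gap (Theorem 2).

Both cases occur for one fixed GELU neuron, on targets with the same information and generative exponents. They also occur for two losses with identical population loss.

Section 4 drops the condition $\mathbb E\ell''^2<\mathbb E\ell'^2$. It gives a sufficient criterion for a benign landscape at $n=O(d)$ (Theorem 3), which holds for matched links of every even information exponent. It also settles the runtime question for $k=2$ (Theorem 4).

### 1.2 Related work

**Learning single-index models.** Spectral methods with label preprocessing learn even targets of *generative exponent* two from $O(d)$ samples (Mondelli and Montanari, 2018; Lu and Li, 2020; Damian et al., 2024). Analyses of empirical gradient flow based on uniform convergence need about $d^k$ samples (Bietti et al., 2022). Smoothing or averaging reduces the requirement to about $d^{k/2}$ (Damian et al., 2023; Wei et al., 2026).

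**Benefit of data reuse.** Repeated steps of suitable size on one batch transform the labels and can lower the information exponent (Dandi et al., 2024; Lee et al., 2024; Arnaboldi et al., 2024). This gives $\widetilde O(d)$ samples for polynomial links. Theorem 2 shows that full-batch gradient flow does not in general attain the sample complexity given by the generative exponent. Theorem 1 shows that it sometimes does, with infinitesimal steps and no logarithmic loss.

**Hessians and random landscapes.** The idea that learning begins when an uninformative state develops a Hessian outlier is due to Sarao Mannelli et al. (2019, 2020). Montanari and Wang (2026) rigorously locate this spectral transition after a bounded number of gradient steps, and leave its connection to long-time behavior as a hypothesis. We prove such a connection, in both directions, for the spherical flow at large $n/d$.

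Kac–Rice formulas for empirical risks appear in Maillard et al. (2020, 2026) and Montanari and Saeed (2026). Our condition $\mathbb E\ell''^2<\mathbb E\ell'^2$ is the analogue of the trivialization condition for spherical spin glasses (Fyodorov, 2015; Belius et al., 2022). The idea of controlling *approximate* critical points in order to reach dynamical conclusions comes from Huang and Sellke (2023). The stable-manifold step in Theorem 3 follows Panageas and Piliouras (2017) and Kovačević et al. (2026).

## 2 Problem setup

**Notation.** Let $\delta=n/d$ and $m(\theta)=\langle\theta,\theta^\star\rangle$. Constants $C,c,\delta_0$ depend only on $\mathsf P$ and the loss. Constants $C_\delta$ may also grow with $\delta$. Eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ are in decreasing order. In expectations, $(y,z)$ has the law of $(y_1,\langle x_1,\theta^\star\rangle)$, and $h\sim\mathcal N(0,1)$ is independent of it. Primes on $\ell(y,h)$ denote derivatives in $h$.

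**Loss and algorithm.** We study the flow
$$\dot\theta=-(I-\theta\theta^\top)\nabla\widehat{\mathcal L}(\theta),\qquad\widehat{\mathcal L}(\theta)=\frac1n\sum_{i=1}^n\ell(y_i,\langle x_i,\theta\rangle),\qquad\theta(0)\sim\mathrm{Unif}(\mathcal S^{d-1}),\tag{2}$$
and write $m(t)=m(\theta(t))$. We normalize $\ell(y,0)=0$, which does not affect (2). On the sphere, the population loss is a function of the overlap:
$$L(m)=\mathbb E\,\ell\big(y,mz+\sqrt{1-m^2}\,h\big)=\sum_{j\ge0}\mathbb E\big[\mathrm{He}_j(z)\mathrm{He}_j(h)\ell(y,h)\big]\frac{m^j}{j!}.\tag{3}$$

**Standing assumption.** The function $\ell(y,\cdot)$ is $C^3$, and $|\ell'(y,0)|$, $|\ell''|$, $|\ell'''|$ are bounded by a constant $M$. Moreover, $L'(m)<0$ on $(0,1]$.

The function $L$ is even and analytic on $(-1,1)$. Gaussian integration by parts shows that it is $C^1$ on $[-1,1]$. The information exponent $k$ is the degree of the first nonconstant term in (3), so it is even. Define
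$$a=\mathbb E\,\ell'(y,h)^2,\qquad b=\mathbb E\,\ell''(y,h)^2,\qquad\Lambda=\frac{\mathbb E\big[(z^2-1)(h^2-1)\,\ell'(y,h)^2\big]}{2\,\mathbb E\,\ell'(y,h)^2}.\tag{4}$$
Both $a$ and $b$ are positive, since $L$ is not constant.

**The one-pass benchmark.** Suppose that $L$ is smooth, $k\ge3$ and $n=o(d^{k-1})$. Then the overlap of one-pass spherical SGD with step size $O((nd)^{-1/2})$ tends to zero in probability, uniformly along the run (Ben Arous et al., 2021, Theorem 1.4).

## 3 Sample complexity dichotomy in spherical gradient flow

The following heuristic explains (4); the proofs do not use it. When $b<a$, fitting the noise at fixed overlap $m$ lowers the empirical loss by about $\delta^{-1/2}U(m)$, where
$$U(m)^2=(1-m^2)\,\mathbb E\,\ell'(y,\langle x,\theta\rangle)^2=a+a(\Lambda-1)m^2+O(m^4).$$
The flow therefore sees the effective loss $L(m)-\delta^{-1/2}U(m)$. For $k\ge4$, the second term dominates near $m=0$, however large $\delta$ is.

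### 3.1 $O(d)$ samples suffice when $\Lambda>1$

**Theorem 1.** *Let $k\ge4$, $b<a$ and $\Lambda>1$. For all large $d$ and all $n\ge\delta_0d$, with probability at least $1-2/d$,*
$$1-m(t)^2\le C\,\frac dn\qquad\text{for all }t\ge C_\delta\log d.$$

*Proof sketch.* Outside a thin band around the equator, the population gradient dominates. Inside it, a first-moment computation determines the Hessian at every approximate critical point that the flow can reach. The Hessian is a shifted semicircular matrix bordered by the row of $\theta^\star$, and the Schur complement of that row is proportional to $\Lambda-1$. So each such point is a saddle with exactly one unstable direction.

Strict saddles alone do not imply fast escape (Du et al., 2017). Here each escape lowers the loss by an amount independent of $d$, so only $C_\delta$ saddles are visited. A cone argument bounds the time spent near each one. See Appendices A–C. ∎

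### 3.2 The threshold is $d^{k-1}$ when $\Lambda<1$

**Theorem 2.** *Let $k\ge4$ and $d\to\infty$.*

*(a) Suppose $b<a$ and $\Lambda<1$. If $n\ge\delta_0d$ and $n=o(d^{k-1})$, then*
$$\sup_{t\ge0}|m(t)|=O_{\mathbb P}\Big(\sqrt{\tfrac{\log d}{d}}\Big).$$

*(b) For any values of $a,b,\Lambda$, if $n/d^{k-1}\to\infty$, then $\limsup_{t\to\infty}(1-m(t)^2)\le Cd/n$ with probability tending to one.*

*Proof sketch.* We compare (2) with the flow constrained to the equator. The constrained flow does not depend on the signs of the $\langle x_i,\theta^\star\rangle$. Hence the force along $\theta^\star$ has size about $d^{-1/2}$ on its entire path. When $\Lambda<1$, the path ends in a region that is stable in all directions. At overlap $d^{-1/2}$, the population drift $m^{k-1}$ beats the restoring force $\delta^{-1/2}m$ only if $\delta\gtrsim d^{k-2}$. See Appendix D. ∎

### 3.3 Both cases occur

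**Corollary 1.** *Let $\sigma(u)=u\,\mathbb P(h\le u)$ be the GELU activation, and let $\ell(y,u)=-y\sigma(u)$ with bounded labels. Then $b<a$, and*
$$\Lambda=\frac{\kappa-1}{2+\pi\sqrt3},\qquad\text{where }\kappa=\frac{\mathbb E[y^2z^2]}{\mathbb E[y^2]}.$$
*For even $k\ge4$ and $s>1$, the target $y=(-1)^{k/2+1}\mathrm{He}_k(sz)\,e^{-(s^2-1)z^2/2}$ satisfies the standing assumption and has information exponent $k$. For $s$ near $1$ we have $\Lambda>1$, and on another interval of $s$ we have $0<\Lambda<1$.*

In both ranges $\mathbb E[y^2(z^2-1)]\neq0$. So the squared label has information exponent two, and a spectral method needs only $O(d)$ samples. Yet the threshold for gradient flow jumps from $d$ to $d^{k-1}$ as $\kappa$ falls below $3+\pi\sqrt3$. By continuity of (4), both cases also occur for the squared loss $\frac12(Ry-\sigma(u))^2$ with a large constant $R$.

**Corollary 2.** *Let $\ell$ be any loss satisfying the standing assumption with $k\ge4$. Then Theorem 2(a) applies to some loss with the same population loss as $\ell$. If $\mathbb E[z^2\mid y]>\sqrt2$ with positive probability, then Theorem 1 applies to another such loss.*

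Thus no property of the population landscape can characterize full-batch training. Both corollaries are proved in Appendix F.

## 4 Matched links and iteration complexity

If the student activation equals a teacher link with $k\ge4$, the correlation loss has $b>a$. We then expect exponentially many critical points near the equator. It is still possible that none of them is a local minimum.

Let $\psi_1=h\ell'-\ell''$ and $\psi_2=(z^2-1)\ell''$, and set
$$\beta=\mathbb E[z^2\ell''^2],\qquad\rho=\frac{\mathbb E\psi_1\psi_2}{\mathbb E\psi_1^2},\qquad\Gamma_\perp=\mathbb E(\psi_2-\rho\psi_1)^2.$$
Let $\mathsf{sc}_b$ be the semicircle law of variance $b$, and let $\Phi(\mu)=\int\log|\mu-x|\,\mathsf{sc}_b(dx)$. Define
$$\Sigma(\mu)=\frac{1-\log a}2+\Phi(\mu)-\frac{\mu^2}{2(a+b)},$$
$$\Xi(t)=\sup_{\mu\ge2\sqrt b}\Big\{\Sigma(\mu)-\frac{\Phi(\mu+2\beta t)-\Phi(\mu)}2+t(1-\rho)\mu+\frac{\Gamma_\perp t^2}2\Big\}.$$

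**Theorem 3.** *Let $k\ge4$, and suppose $\Xi(t)<0$ for some $t>0$. For all large $d$ and all $n\ge\delta_0d$, the following hold with probability at least $1-e^{-cd}$. Every local minimizer of $\widehat{\mathcal L}$ on the sphere satisfies $1-m^2\le Cd/n$. If $\ell(y,\cdot)$ is analytic, then for almost every initialization the flow converges to a point satisfying the same bound.*

**Corollary 3.** *For every even $k\ge4$ there is a bounded, analytic, even $\sigma$ with information exponent $k$ such that Theorem 3 applies to $y=\sigma(z)$ and $\ell(y,u)=-y\sigma(u)$. For $k=4$, one can take $\sigma(z)=\mathrm{He}_4(sz)e^{-(s^2-1)z^2/2}$ with any $s>1$ close enough to $1$.*

This is the algorithmic setup of Kovačević et al. (2026, Section 3), with the separation $\log d$ replaced by an arbitrarily large power of $d$. The last result gives the runtime when $k=2$.

**Theorem 4.** *If $k=2$, the conclusion of Theorem 1 holds with no condition on $a,b,\Lambda$.*

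Their smoothly truncated quadratic is covered at every truncation level. Indeed, it is nonconstant and nondecreasing in $|z|$, so $k=2$, and the series for $-L$ has nonnegative coefficients in positive degrees. Theorem 3 is proved in Appendix E and Theorem 4 in Appendix C.

## 5 Concluding remarks

For even targets with $k\ge4$ and $b<a$, full-batch gradient flow either removes the whole cost of the information exponent or leaves the exponent unchanged. Apart from the boundary case $\Lambda=1$, which we do not treat, a second moment of the per-sample gradient decides which.

Several questions remain. For $b\ge a$ we have only a sufficient condition, and the flow may succeed even when spurious minima exist. The constant $\delta_0$ is not explicit, and we make no claim for $n<\delta_0d$. Our results also concern one neuron in continuous time. Networks and multi-index targets should call for a matrix version of $\Lambda$.

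## References

- Arnaboldi, Dandi, Krzakala, Pesce, Stephan (2024). Repetita iuvant: Data repetition allows SGD to learn high-dimensional multi-index functions. arXiv:2405.15459.
- Belius, Černý, Nakajima, Schmidt (2022). Triviality of the geometry of mixed $p$-spin spherical Hamiltonians with external field. *J. Stat. Phys.*
- Ben Arous, Gheissari, Jagannath (2021). Online stochastic gradient descent on non-convex losses from high-dimensional inference. *JMLR*.
- Bietti, Bruna, Sanford, Song (2022). Learning single-index models with shallow neural networks. *NeurIPS*.
- Damian, Nichani, Ge, Lee (2023). Smoothing the landscape boosts the signal for SGD. *NeurIPS*.
- Damian, Pillaud-Vivien, Lee, Bruna (2024). Computational-statistical gaps in Gaussian single-index models. *COLT*.
- Dandi, Troiani, Arnaboldi, Pesce, Zdeborová, Krzakala (2024). The benefits of reusing batches for gradient descent in two-layer networks. *ICML*.
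- Du, Jin, Lee, Jordan, Póczos, Singh (2017). Gradient descent can take exponential time to escape saddle points. *NeurIPS*.
- Fyodorov (2015). High-dimensional random fields and random matrix theory. *Markov Process. Related Fields*.
- Gordon (1988). On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Geometric Aspects of Functional Analysis*.
- Huang, Sellke (2023). Strong topological trivialization of multi-species spherical spin glasses. arXiv preprint.
- Kovačević, Ji, Wu, Soltanolkotabi, Mondelli (2026). Full-batch gradient descent outperforms one-pass SGD: Sample complexity separation in single-index learning. arXiv:2602.02431.
- Lee, Oko, Suzuki, Wu (2024). Neural network learns low-dimensional polynomials with SGD near the information-theoretic limit. *NeurIPS*.
- Łojasiewicz (1984). Sur les trajectoires du gradient d'une fonction analytique. *Seminari di Geometria*, Bologna.
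- Lu, Li (2020). Phase transitions of spectral initialization for high-dimensional non-convex estimation. *Information and Inference*.
- Maillard, Ben Arous, Biroli (2020). Landscape complexity for the empirical risk of generalized linear models. *MSML*.
- Maillard, Bonnaire, Biroli (2026). Topological exploration of high-dimensional empirical risk landscapes. arXiv:2602.17779.
- Mondelli, Montanari (2018). Fundamental limits of weak recovery with applications to phase retrieval. *COLT*.
- Montanari, Saeed (2026). Topological trivialization in non-convex empirical risk minimization. arXiv:2602.14969.
- Montanari, Wang (2026). Phase transitions for feature learning in neural networks. arXiv:2602.01434.
- Panageas, Piliouras (2017). Gradient descent only converges to minimizers: Non-isolated critical points and invariant regions. *ITCS*.
- Sarao Mannelli, Biroli, Cammarota, Krzakala, Zdeborová (2019). Who is afraid of big bad minima? *NeurIPS*.
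- Sarao Mannelli, Biroli, Cammarota, Krzakala, Urbani, Zdeborová (2020). Complex dynamics in simple neural networks. *NeurIPS*.
- Shub (1987). *Global Stability of Dynamical Systems*. Springer.
- Wei, Damian, Lee (2026). Improved high-dimensional estimation with Langevin dynamics and stochastic weight averaging. arXiv:2603.06028.

## Appendix A. Uniform control of the sampling noise

We rescale so that the noise has order one, and we maximize instead of minimizing. Put $\varphi=-\ell$, $\nu=(nd)^{-1/2}$ and $F(m)=L(0)-L(m)\ge0$. On the unit ball, define
$$f(\theta)=\sqrt\delta\,\big(L(0)-\widehat{\mathcal L}(\theta)\big),\qquad H(\theta)=f(\theta)-\mathbb Ef(\theta).$$
On the sphere, $f=H+\sqrt\delta\,F(m)$.

For a function $u$, let $V_u=\nabla u-\langle\theta,\nabla u\rangle\theta$ and $\operatorname{Hess}u=P(\nabla^2u-\langle\theta,\nabla u\rangle I)P$, where $P=I-\theta\theta^\top$. Eigenvalues of $\operatorname{Hess}u$ refer to the tangent space. After time is divided by $\sqrt\delta$, the flow becomes
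$$\dot\theta=V(\theta):=V_f(\theta)=V_H(\theta)+\sqrt\delta\,F'(m)(\theta^\star-m\theta).\tag{5}$$
We use this time scale from now on. Let $X$ be the matrix with rows $x_i$. Set $\omega(r)=C(\sqrt r+\delta^{-1/2})$, where the constant may increase from line to line.

**Lemma A.1.** *For $\delta\ge2$, the following event $\mathcal E$ has probability at least $1-Ce^{-d}$. We have $\|X\|\le3\sqrt n$, and throughout the unit ball,*
$$|H|,\ \|\nabla H\|,\ \|\nabla^2H\|\le C,\qquad\|\nabla^2H(\theta)-\nabla^2H(\theta')\|\le\omega(\|\theta-\theta'\|).$$

*Proof.* Let $\chi(u)=\min(u^2,\sqrt\delta)$. For $\theta,v$ in the unit ball, write $v^\top\nabla^2H(\theta)v=Z_1+Z_2$, where $Z_1(\theta,v)$ is the centered version of $\nu\sum_i\varphi''(y_i,\langle x_i,\theta\rangle)\chi(\langle x_i,v\rangle)$.

Take two pairs at distance $r=\|\theta-\theta'\|+\|v-v'\|$. Since $\sqrt\chi$ is $1$-Lipschitz, the difference $\xi$ of their summands satisfies
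$$|\xi|\le M\big(1+\chi(\langle x,v\rangle)+\chi(\langle x,v'\rangle)\big)\big(|\langle x,\theta-\theta'\rangle|+|\langle x,v-v'\rangle|\big).$$
The first bracket is at most $3\sqrt\delta$ and has bounded fourth moment. Hence $\mathbb E|\xi|^p\le p!\,Cr^2(C\sqrt\delta\,r)^{p-2}$ for $p\ge2$. By Bernstein's inequality, the increment of $Z_1$ is at most $Cr(\sqrt{t/d}+t/d)$ with probability at least $1-2e^{-t}$.

Take $2^{-j}$-nets of size $e^{C(j+1)d}$. Apply this bound, with $t=C'(j+1)d$, to all pairs of points in the nets of levels $j$ and $j+1$. Chaining shows that $Z_1$ has modulus of continuity $Cr\log(8/r)\le C\sqrt r$. It is also bounded, because $Z_1(\theta,0)=0$.

For $Z_2$, let $X_S$ consist of the rows indexed by $S$. The Gaussian operator norm bound and a union bound give $\|X_S\|^2\le C(d+|S|\log(en/|S|))$ for all $S$, with probability at least $1-e^{-d}$. Therefore
$$\sum_i\big(\langle x_i,v\rangle^2-\sqrt\delta\big)_+\le\max_S\big(\|X_S\|^2-|S|\sqrt\delta\big)\le Cd+Cne^{-\sqrt\delta/C}\le C'd.$$
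The expectation of the left side is also at most $Cd$. Thus $|Z_2|\le C\nu d=C\delta^{-1/2}$.

Finally, $H(0)=0$, and $\|\nabla H(0)\|\le C$ by a net argument for sums of sub-Gaussian vectors. Integration gives the bounds on $\nabla H$ and $H$. The bound on $\|X\|$ is standard. ∎

The rest of this appendix takes place on $\mathcal E$. Let $p,\theta,\theta'$ be unit vectors with $\theta,\theta'$ within distance $r$ of $p$, and let $\Delta=\theta-\theta'$. Since $\Delta\perp\theta+\theta'$, we have $|\langle\Delta,p\rangle|\le r\|\Delta\|$. Integrating $DV_H$ along the chord gives
$$\big\|V_H(\theta)-V_H(\theta')-\operatorname{Hess}H(p)\Delta+\langle V_H(p),\Delta\rangle p\big\|\le\omega(r)\|\Delta\|.\tag{6}$$
The first three derivatives of $\mathbb Ef$ are bounded by $C\sqrt\delta$, so in the same way
$$\big\|V(\theta)-V(\theta')-\operatorname{Hess}f(p)\Delta\big\|\le\big(\omega(r)+C\sqrt\delta\,r+\|V(p)\|\big)\|\Delta\|.\tag{7}$$

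**Lemma A.2.** *Fix $m_0\in(0,1/2]$, and let $\delta$ be large. If $|m(t_0)|\ge m_0$, then $1-m(t)^2\le C/\delta$ for all $t\ge t_0+C\sqrt\delta$. Every critical point with $|m|\ge m_0$ satisfies the same bound. Here $C$ depends on $m_0$.*

*Proof.* By symmetry, take $m\ge m_0$. Let $c=\min_{[m_0,1]}F'>0$. By (5),
$$\dot m\ge c\sqrt\delta\,(1-m^2)-C\sqrt{1-m^2}.$$
The right side is at least $2C^2/(c\sqrt\delta)$ whenever $1-m^2\ge4C^2/(c^2\delta)$. ∎

For $\theta$ on the equator, let $E_\theta=\{\theta,\theta^\star\}^\perp$, which has dimension $N=d-2$. Define:

- $g(\theta)$, the projection of $\nabla H(\theta)$ onto $E_\theta$;
- $Q(\theta)=\operatorname{Hess}H(\theta)$;
- $A(\theta)$, the compression of $Q(\theta)$ to $E_\theta$.

Thus $g$ and $A$ are the gradient and Hessian of $H$ restricted to the equator. Tangent spaces at distance $r$ differ by a rotation within $Cr$ of the identity. So the ordered eigenvalues of $A$ and of $\operatorname{Hess}H$ have modulus of continuity $\omega$.

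**Lemma A.3.** *Let $k\ge4$, and let $m_0$ be small. Suppose $|m(\theta)|\le m_0$ and $\|V(\theta)\|\le1$. Let $\bar\theta$ be the nearest point on the equator. Then*
$$\|g(\bar\theta)\|\le\|V(\theta)\|+Cm_0,\qquad|f(\theta)-H(\bar\theta)|\le Cm_0,$$
$$\lambda_1(\operatorname{Hess}f(\theta))\ge\lambda_1(Q(\bar\theta))-\omega(m_0),\qquad\lambda_2(\operatorname{Hess}f(\theta))\le\lambda_1(A(\bar\theta))+\omega(m_0).$$

*Proof.* By (5), $\sqrt\delta\,|F'(m)|\le C$. Near zero, $F''\ge0$ and $0\le F\le mF'$. This gives the bound on $f$. The vector $u=\theta^\star-m\theta$ is orthogonal to $E_{\bar\theta}$, which gives the bound on $g$. Finally,
$$\operatorname{Hess}f=\operatorname{Hess}H+\sqrt\delta\,F''(m)\,uu^\top-\sqrt\delta\,mF'(m)P.$$
The last term has norm at most $Cm_0$. The middle term is positive semidefinite and vanishes on $E_{\bar\theta}$. Monotonicity of eigenvalues and interlacing finish the proof. ∎

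## Appendix B. Approximate critical points on the equator

In this appendix $k\ge4$, and all limits are taken as $\min(d,\delta)\to\infty$. An event is *negligible* if $d^{-1}\log\mathbb P\to-\infty$.

### B.1 The Hessian at a fixed point

Fix $\theta$ on the equator. Let $z_i=\langle x_i,\theta^\star\rangle$ and $h_i=\langle x_i,\theta\rangle$, and let $u_i$ be the projection of $x_i$ onto $E_\theta$. Let $\mathcal F$ be generated by all the $(y_i,z_i,h_i)$. The $u_i$ are standard Gaussian and independent of $\mathcal F$.

The population gradient and Hessian vanish at $\theta$. With $\varphi_i=\varphi(y_i,h_i)$, we therefore have
$$g=\nu\sum_i\varphi_i'u_i,\qquad Q=\begin{pmatrix}D&w^\top\\w&B\end{pmatrix}-\mu I,\qquad A=B-\mu I,$$
where
$$\mu=\nu\sum_i(h_i\varphi_i'-\varphi_i''),\qquad D=\nu\sum_i(z_i^2-1)\varphi_i'',$$
$$w=\nu\sum_iz_i\varphi_i''u_i,\qquad B=\nu\sum_i\varphi_i''(u_iu_i^\top-I).$$

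The vector $\xi=(H,\mu,D)$ is $\nu$ times a sum of i.i.d. sub-exponential vectors. These are centered, by Stein's identity and $F''(0)=0$. Let $\Gamma$ be their covariance matrix, indexed by $0,1,2$. Gaussian integration by parts in $h$ gives
$$\Gamma_{01}=a,\qquad\Gamma_{11}=a+b,\qquad\Gamma_{12}=\mathbb E[(z^2-1)h\varphi'\varphi'']-(\beta-b)=a\Lambda-\beta+b.\tag{8}$$
Since $d\nu=\delta^{-1/2}$, Taylor expansion of the moment generating function shows that, for each fixed $\mathbf t\in\mathbb R^3$,
$$d^{-1}\log\mathbb E\,e^{d\langle\mathbf t,\xi\rangle}\to\tfrac12\,\mathbf t^\top\Gamma\mathbf t.\tag{9}$$

**Lemma B.1.** *Let $a_n=n^{-1}\sum_i\varphi_i'^2$. On an enlarged probability space there are $\widetilde w$ and $\widetilde B$ such that, given $\mathcal F$, the variables $g\sim\mathcal N(0,a_nI/d)$, $\widetilde w\sim\mathcal N(0,\beta I/d)$ and $\widetilde B$ are independent. Moreover, for every $\eta>0$:*

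1. *The event $|a_n-a|+\|w-\widetilde w\|+\|B-\widetilde B\|>\eta$ is negligible.*
2. *For every weak neighborhood of $\mathsf{sc}_b$, the event that the spectral distribution of $B$ or $\widetilde B$ lies outside it is negligible.*
3. *There is $c_\eta>0$ such that $\mathbb P(\lambda_1(\widetilde B)\ge2\sqrt b+\eta\mid\mathcal F)\le e^{-c_\eta d}$ outside a negligible event.*

*Proof.* The empirical means of $\varphi'^2$, $\varphi''^2$, $z^2\varphi''^2$ and $z\varphi'\varphi''$ concentrate around $a$, $b$, $\beta$ and $0$. The last value uses evenness of the target. A fixed deviation has probability at most $Ce^{-cn}$, which is negligible.

*Part 1.* Given $\mathcal F$, the pair $(g,w)$ is Gaussian. Subtract from $w$ its regression on $g$, and rescale the result to covariance $\beta I/d$. This defines $\widetilde w$; in degenerate cases use a fresh Gaussian vector. For every $\eta'>0$, we have $\|w-\widetilde w\|\le\eta'(\|w\|+\|g\|)$ outside a negligible event. When the empirical means are near their limits, $\|w\|+\|g\|$ exceeds a large $K$ with conditional probability at most $e^{-cK^2d}$. Letting $\eta'\downarrow0$ proves the claim for $w$.

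Let $U$ have rows $u_i$, and let $\mathsf T=\operatorname{diag}(t_i)$ with $t_i=\nu\varphi_i''$. Let $\Pi$ project $\mathbb R^n$ onto the span of $(\varphi_i')_i$ and $(z_i\varphi_i'')_i$, and put $U_\perp=(I-\Pi)U$. Define $\widetilde B$ in the same way as $B$, with $U$ replaced by $U_\perp+\Pi U'$ for an independent copy $U'$. Since $(g,w)$ depends on $U$ only through $\Pi U$, the independence claim holds.

Except with probability $Ce^{-cK^2d}$, we have $\|\Pi U\|,\|\Pi U'\|\le K\sqrt d$ and $\|\Pi\mathsf TU_\perp\|\le\nu MK\sqrt d$. Expanding the quadratic forms then gives $\|B-\widetilde B\|\le6MK^2/\sqrt\delta$. Take $K=\delta^{1/8}$.

*Part 2.* The matrices $B$ and $\widetilde B$ have the same conditional law. Condition on $\mathcal F$, fix $\zeta$ with $\operatorname{Im}\zeta>0$, and let $R=(\zeta-B)^{-1}$ and $s=d^{-1}\operatorname{tr}R$.

As a function of $U$, the bounded variable $s$ is $C_\zeta/d$-Lipschitz on the convex set $\{\|U\|\le3\sqrt n\}$. The complement of this set has probability at most $e^{-n/2}$. By Gaussian concentration, fixed deviations of $s$ from its mean are negligible.

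Gaussian integration by parts gives
$$\mathbb E\operatorname{tr}(RB)=\mathbb E\big[\operatorname{tr}R\,\operatorname{tr}(RW)+\operatorname{tr}(R^2W)\big],\qquad W=\sum_it_i^2u_iu_i^\top.$$
With $b_n=n^{-1}\sum_i\varphi_i''^2$, the standard covariance bound gives $\mathbb E\|dW-b_nI\|\le C/\sqrt\delta$. Since $\zeta R=I+RB$, we get $\zeta\,\mathbb Es=1+b_n(\mathbb Es)^2+o(1)$. The only solution of $\zeta s=1+bs^2$ with $\operatorname{Im}s\le0$ is the Stieltjes transform of $\mathsf{sc}_b$. A given weak neighborhood is controlled by finitely many values of $\zeta$.

*Part 3.* Let $\mathsf g\in\mathbb R^n$ and $\mathsf g'\in\mathbb R^N$ be independent standard Gaussian vectors. For a closed set $\mathcal Z\subset\mathbb R^n$,
$$\mathbb P(Uv\in\mathcal Z\text{ for some unit }v)\le2\,\mathbb P\big(\operatorname{dist}(\mathsf g,\mathcal Z)\le\|\mathsf g'\|\big).$$
This is the min–max comparison of Gordon (1988), applied to $\min_{\|v\|=1,\,p\in\mathcal Z}\max_{\|e\|=1}\langle e,Uv-p\rangle$.

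Take $\mathcal Z=\{p:\sum_it_i(p_i^2-1)\ge2\sqrt b+\eta\}$. If $\|p-\mathsf g\|\le\|\mathsf g'\|$, then
$$\sum_it_i(p_i^2-1)\le\sum_it_i(\mathsf g_i^2-1)+2\|\mathsf T\mathsf g\|\,\|\mathsf g'\|+\nu M\|\mathsf g'\|^2.$$
Suppose $b_n$ is close to $b$. By Bernstein's inequality, the three terms are within $\eta/4$ of $0$, $2\sqrt b$ and $0$, except with probability $e^{-c_\eta d}$. ∎

### B.2 A first-moment bound

Let $S(\theta)=(H,\lambda_1(A),\lambda_1(Q))$, and let $\widetilde S$ be the same triple computed from $\widetilde w,\widetilde B$. Put $\Psi(\mu)=\frac12(1-\log a)+\Phi(\mu)$. For $\mathcal K\subset\mathbb R^3$, let $\mathcal K^\eta$ be its closed $\eta$-neighborhood in the maximum norm. For a large constant $C_0$, let $\mathcal G$ be the event $|H|,|\mu|,|D|,\|\widetilde B\|\le C_0$.

**Lemma B.2.** *For every closed $\mathcal K$ and every $\eta>0$ there is $\varepsilon>0$ such that*
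$$\limsup\frac1d\log\mathbb P\big(\mathcal E,\ \exists\,\theta:\|g(\theta)\|\le\varepsilon,\ S(\theta)\in\mathcal K\big)\le\eta+\limsup\frac1d\log\mathbb E\big[e^{d\Psi(\mu)}\mathbf 1_{\mathcal G}\mathbf 1\{\widetilde S\in\mathcal K^\eta\}\big].$$

*Proof.* We use a smoothed Kac–Rice integral. Since $\mathsf{sc}_b$ has a bounded density, we can fix $\tau\in(0,1)$ such that
$$\tfrac12\int\log\big((\mu-x)^2+\tau^2\big)\,\mathsf{sc}_b(dx)\le\Phi(\mu)+\eta/4\qquad\text{for all }\mu.$$
Let $J(\theta)=\det(A(\theta)^2+\tau^2)^{1/2}$, and let $v_N$ be the volume of the unit ball in $\mathbb R^N$. For a small constant $r_0$, define
$$\mathcal I=\frac1{v_Nr_0^N}\int_{\text{equator}}\mathbf 1\big\{\|g(\theta)\|\le r_0,\ S(\theta)\in\mathcal K^{\eta/2}\big\}\,J(\theta)\,d\theta.$$

*Lower bound.* Work on $\mathcal E$, and suppose $\|g(\theta_0)\|\le\varepsilon$ and $S(\theta_0)\in\mathcal K$. Fix $\iota\in(0,1)$ with $(1-\iota)e^{-\iota}\ge e^{-\eta/4}$. Consider the points
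$$\theta=\sqrt{1-\|v\|^2}\,\theta_0+v,\qquad v\in E_{\theta_0},\quad\big\|(A(\theta_0)^2+\tau^2)^{1/2}v\big\|\le(1-\iota)r_0.$$
They lie within $r=2r_0/\tau$ of $\theta_0$ and have total area at least $v_N((1-\iota)r_0)^N/J(\theta_0)$.

Choose $r_0$ so that $r\le1/2$ and, for large $\delta$, $\omega(r)\le\min(\iota\tau/4,\eta/2)$. Set $\varepsilon=\iota r_0/4$. By (6), each of these points satisfies
$$\|g(\theta)\|\le(1-\iota)r_0+2\varepsilon+r\,\omega(r)\le r_0.$$
By continuity of the eigenvalues, it also satisfies $S(\theta)\in\mathcal K^{\eta/2}$ and $J(\theta)\ge e^{-\iota N}J(\theta_0)$. Hence $\mathcal I\ge e^{-\eta d/4}$.

*Upper bound.* By rotational invariance, $\mathbb E[\mathcal I\mathbf 1_{\mathcal E}]$ reduces to an expectation at one point. On $\mathcal E$ we have $J\le C^N$, and the area of the equator is at most $Cd\,v_N$. So negligible events can be discarded.

On $\mathcal E$, both $\|B-\mu I\|$ and $|D-\mu|$ are bounded. Lemma B.1 then shows that, outside a negligible event,
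$$\mathcal G\text{ holds},\qquad\|\widetilde S-S\|_\infty\le\eta/2,\qquad J\le e^{N(\Phi(\mu)+\eta/2)},\qquad a_n\ge ae^{-\eta/4}.$$
Now drop $\mathbf 1_{\mathcal E}$ and integrate over $g$ first, using
$$\mathbb P\big(\|g\|\le r_0\mid\mathcal F,\widetilde w,\widetilde B\big)\le v_Nr_0^N\Big(\frac d{2\pi a_n}\Big)^{N/2}.$$
The equator has area $(2\pi e/N)^{N/2}e^{o(N)}$. Markov's inequality completes the proof. ∎

### B.3 The case $b<a$

The function $\Phi$ is even, with $\Phi'(\mu)=\mu/(2b)$ on $[0,2\sqrt b]$. For $\mu\ge2\sqrt b$,
$$\Phi'(\mu)=G(\mu):=\frac{\mu-\sqrt{\mu^2-4b}}{2b},\qquad\Phi(\mu)=\frac b2G(\mu)^2-\log G(\mu).\tag{10}$$

**Proposition B.3.** *Let $b<a$ and $\Lambda\ne1$. There are $\varepsilon,\lambda,c>0$ such that, for large $d$ and $\delta$, the following holds with probability at least $1-e^{-cd}$. Every equatorial $\theta$ with $\|g(\theta)\|\le\varepsilon$ and $H(\theta)\ge-\sqrt a/2$ satisfies*
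$$\lambda_1(A(\theta))\le-\lambda,\qquad\operatorname{sign}(\Lambda-1)\,\lambda_1(Q(\theta))\ge\lambda.\tag{11}$$

*Proof.* Since $b<a$, the derivative $\Sigma'$ is positive on $(0,2\sqrt b]$. It is strictly decreasing afterwards. At $\mu_*=(a+b)/\sqrt a>2\sqrt b$, formula (10) gives $G(\mu_*)=1/\sqrt a$ and $\Sigma'(\mu_*)=\Sigma(\mu_*)=0$. So $\Sigma\le0$, with equality only at $\pm\mu_*$.

Let $I(\xi)=\sup_{\mathbf t}\{\langle\mathbf t,\xi\rangle-\frac12\mathbf t^\top\Gamma\mathbf t\}$. Taking $\mathbf t=(0,\mu/(a+b),0)$ shows that $I(\xi)\ge\mu^2/(2(a+b))$. Equality forces $\xi=\Gamma\mathbf t$. By (8), $\Psi(\mu)-I(\xi)$ is therefore nonpositive and vanishes only at $\pm\xi_*$, where
$$\xi_*=(\sqrt a,\mu_*,D_*),\qquad D_*=\frac{a\Lambda-\beta+b}{\sqrt a}.$$
At this point,
$$D_*+\beta G(\mu_*)-\mu_*=\sqrt a\,(\Lambda-1).\tag{12}$$

Choose $\lambda\in(0,\sqrt a/8)$ with $\mu_*-4\lambda>2\sqrt b$. Take it small enough that $D_*+\beta G(x)-x$ has the sign of $\Lambda-1$ at both points $x=\mu_*\pm3\lambda$. Let $\mathcal K$ be the closure of the set of triples that have $H\ge-\sqrt a/2$ and violate (11).

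We bound the expectation in Lemma B.2, uniformly over $\eta\le\lambda$. Fix a small $\eta'\le\lambda/2$ and distinguish three cases.

*(i) $\xi$ is at distance at least $\eta'$ from both $\pm\xi_*$.* On $\mathcal G$, these values form a compact set on which $\Psi-I<0$. A finite cover and Chernoff's bound with (9) show that they contribute at most $e^{-cd}$. The same argument gives $\mathbb E[e^{d\Psi(\mu)}\mathbf 1\{|\mu|\le C_0\}]\le e^{o(d)}$.

*(ii) $\xi$ is within $\eta'$ of $-\xi_*$.* Then $H<-\sqrt a/2-\eta$, so there is no contribution.

*(iii) $\xi$ is within $\eta'$ of $\xi_*$.* Use Lemma B.1 and Bernstein's inequality for the Gaussian vector $\widetilde w$. Apart from negligible events, the bounds
$$\lambda_1(\widetilde B)\le2\sqrt b+\eta',\qquad\big|\widetilde w^\top(x-\widetilde B)^{-1}\widetilde w-\beta G(x)\big|\le\eta'\quad\text{for }x=\mu_*\pm3\lambda$$
fail with conditional probability at most $e^{-cd}$ given $\mathcal F$. Failure therefore contributes at most $e^{-cd+o(d)}$.

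Suppose the bounds hold. For $x>\lambda_1(\widetilde B)$, the Schur complement formula shows that
$$\lambda_1\begin{pmatrix}D&\widetilde w^\top\\\widetilde w&\widetilde B\end{pmatrix}-x\qquad\text{has the sign of}\qquad D+\widetilde w^\top(x-\widetilde B)^{-1}\widetilde w-x.$$
For small $\eta'$, this is the sign of $\Lambda-1$ at both points $x=\mu_*\pm3\lambda$. Hence $\widetilde S$ satisfies (11) strictly with $2\lambda$ in place of $\lambda$, and $\widetilde S\notin\mathcal K^\eta$.

The expectation is thus at most $e^{-cd}$, with $c$ independent of $\eta$. Apply Lemma B.2 with $\eta<\min(c,\lambda)$, together with Lemma A.1. ∎

## Appendix C. Proofs of Theorems 1 and 4

### C.1 Few initial points stay long near a saddle

Work on $\mathcal E$, and write $\theta_t(x)$ for the flow started at $x$. Call a subset $\mathcal U$ of the sphere *$\alpha$-repelling* if there is a symmetric $d\times d$ matrix $W$, with unit top eigenvector $e$, such that:

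- $\lambda_1(W)\ge2\alpha$ and $\lambda_2(W)\le0$;
- $|\langle e,\theta\rangle|\le1/2$ on $\mathcal U$;
- $\|V(\theta)-V(\theta')-W(\theta-\theta')\|\le\alpha\|\theta-\theta'\|$ on $\mathcal U$.

Let $q(\Delta)=2\langle e,\Delta\rangle^2-\|\Delta\|^2$. We have $(2ee^\top-I)(W-\alpha I)\succeq\alpha I$. So the difference $\Delta$ of two trajectories satisfies
$$\tfrac d{dt}\,q(\Delta)\ge2\alpha\,q(\Delta)\tag{13}$$
while both are in $\mathcal U$.

**Lemma C.1.** *Let $j\ge0$ and $T,r>0$, and let $\mathcal X$ be a measurable subset of the sphere. Suppose that for each $x\in\mathcal X$ there is an $\alpha$-repelling set that contains $\theta_t(x')$ for all $t\in[j,j+T]$ and all $x'\in\mathcal X$ with $\|\theta_j(x')-\theta_j(x)\|\le r$. Then $\mathcal X$ has uniform measure at most $Kd\,e^{Kj-\alpha T}$, where $K$ depends only on $\delta$, $r$ and the model.*

*Proof.* On the unit ball, $\|DV\|\le L_0:=C\sqrt\delta$. Since $\|\nabla^3f\|\le\nu M\|X\|^3$, we also have $\|D^2V\|\le C\delta\sqrt d$.

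Parametrize a cap around an arbitrary point $o$ by tangent vectors $u$ with $\|u\|\le r_1$. Let $\Theta(u)=\theta_j(\sqrt{1-\|u\|^2}\,o+u)$. By Grönwall's inequality,
$$e^{-L_0j}\|v\|\le\|D\Theta\,v\|\le2e^{L_0j}\|v\|,\qquad\|D^2\Theta\|\le C_\delta\sqrt d\,e^{C_\delta j}.$$
Take $r_1=e^{-K_1(j+1)}/\sqrt d$ with $K_1$ large. Then the image of the cap has diameter at most $r$, and $D\Theta$ varies on the cap by at most $e^{-L_0j}/100$.

Suppose the cap contains a point $x\in\mathcal X$, with coordinate $u_0$. Take $e$ and $q$ from its repelling set. Choose a unit vector $v$ such that $D\Theta(u_0)v$ is parallel to the projection of $e$ onto the tangent space at $\theta_j(x)$. This projection makes an angle of at most $\pi/6$ with $e$.

Consider two points of $\mathcal X$ in the cap whose coordinates differ by $sv$. Their difference at time $j$ satisfies $q(\Delta)\ge s^2e^{-2L_0j}/4$. Since $q(\Delta)\le4$ at all times, (13) gives $|s|\le4e^{L_0j-\alpha T}$.

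Integrate over lines parallel to $v$, using $v_{d-2}/v_{d-1}\le\sqrt d$ and the fact that the chart has Jacobian between $1$ and $2$. The fraction of the cap covered by $\mathcal X$ is at most $8\sqrt d\,e^{L_0j-\alpha T}/r_1$. Averaging this fraction over $o$ gives the measure of $\mathcal X$. ∎

### C.2 Proof of Theorem 4

Here $F''(0)>0$. Put $W=\sqrt\delta\,F''(0)\,\theta^\star\theta^{\star\top}$. By (5), on the band $\{|m|\le m_0\}$,
$$\|V(\theta)-V(\theta')-W(\theta-\theta')\|\le C(1+\sqrt\delta\,m_0)\|\theta-\theta'\|.$$
For small $m_0$ and large $\delta$, the band is therefore $\alpha$-repelling with $\alpha=\sqrt\delta F''(0)/2$. Apply Lemma C.1 with $j=0$. The initial points that stay in the band up to time $C_\delta\log d$ have measure at most $1/d$. Lemma A.2 finishes the proof. ∎

### C.3 Proof of Theorem 1

Work on $\mathcal E$ and on the event of Proposition B.3. By Bernstein's inequality, $f(\theta(0))\ge H(\theta(0))\ge-\sqrt a/4$ except with probability $e^{-cd}$. Since $f$ increases along the flow, this lower bound persists.

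Let $\alpha=\lambda/4$. Call a point $p$ *slow* if
$$|m(p)|\le m_0,\qquad f(p)\ge-\sqrt a/4,\qquad\|V(p)\|\le\varepsilon',$$
where $\varepsilon'\le\varepsilon/2$ is chosen below. Take $m_0$ small and $\delta_0$ large. By Lemma A.3 and Proposition B.3, every slow point satisfies
$$\lambda_1(\operatorname{Hess}f(p))\ge2\alpha,\qquad\lambda_2(\operatorname{Hess}f(p))\le-2\alpha.$$
Choose $r\le1/2$ and $\varepsilon'\le\alpha r/32$, depending on $\delta$, so that the factor in (7) is at most $\alpha$. The cap of radius $r$ around a slow point $p$ is then $\alpha$-repelling, with $W=\operatorname{Hess}f(p)$.

*Each departure gains a fixed amount.* On this cap, (7) gives $\|V(\theta)\|\ge\frac\alpha2\|\theta-p\|-\varepsilon'$. A trajectory that moves from $p$ to distance $r/4$ travels a length of at least $r/8$ with $\|V\|\ge\alpha r/32$. So $f$ increases by at least $\alpha r^2/256$.

*No visit is long.* For each integer $j\ge0$, let $T_j=K_2(j+\log d)$. Let $\mathcal X_j$ be the closed set of initial points whose trajectory stays within $r/4$ of a single slow point throughout $[j,j+T_j]$.

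Let $x\in\mathcal X_j$ have slow point $p$, and let $x'\in\mathcal X_j$ satisfy $\|\theta_j(x')-\theta_j(x)\|\le r/4$. The trajectory of $x'$ moves by at most $r/2$ during the interval, so it stays within $r$ of $p$. Thus Lemma C.1 applies with radius $r/4$. For large $K_2=K_2(\delta)$, the set $\mathcal X_j$ has measure at most $2^{-j-1}/d$. With probability at least $1-1/d$, the initialization lies in none of these sets.

*Concluding the argument.* Start a visit when the trajectory reaches a slow point, and end it when the trajectory is at distance $r/4$ from that point. Then wait for the next slow point. A visit that starts at time $t$ ends by time $\lceil t\rceil+T_{\lceil t\rceil}$.

The oscillation of $f$ is at most $C\sqrt\delta$, so there are at most $C_\delta$ visits. Between visits, $\frac d{dt}f=\|V\|^2\ge\varepsilon'^2$ as long as the trajectory is in the band. These periods have total length at most $C_\delta$. Iterating the bound on the end times shows that the trajectory leaves the band by time $C_\delta\log d$. Lemma A.2 finishes the proof. ∎

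## Appendix D. Proof of Theorem 2

Let $\theta^\circ$ solve $\dot\theta^\circ=g(\theta^\circ)$ on the equator, starting from the equatorial point nearest to $\theta(0)$. Let $\operatorname{Len}(T)$ be its length up to time $T\le\infty$. Define
$$\gamma(t)=\langle V_H(\theta^\circ(t)),\theta^\star\rangle=\nu\sum_iz_i\,\varphi'\big(y_i,\langle x_i,\theta^\circ(t)\rangle\big),\qquad\epsilon_d=\frac{1+\sqrt{(\log n)/\delta}}{\sqrt d}.$$

**Lemma D.1.** *For each fixed $T\le\infty$, on the event $\operatorname{Len}(T)\le C$ we have $\sup_{t\le T}|\gamma(t)|=O_{\mathbb P}(\epsilon_d)$.*

*Proof.* Let $x_i^\perp=x_i-z_i\theta^\star$. Condition on $\theta(0)$ and on all $(y_i,|z_i|,x_i^\perp)$. This fixes the whole path $\theta^\circ$. By (1), the signs of the $z_i$ remain independent and uniform.

Let $\mathbf z=(z_i)_i$, and let $Y$ have rows $|z_i|x_i^\perp$. The conditional $L^2$ norm of $\gamma(0)$ is at most $\nu M(\|\mathbf z\|+\|Y\|)$. That of $\dot\gamma(t)$ is at most $\nu M\|Y\|\,\|\dot\theta^\circ(t)\|$. So the conditional expectation of the supremum is at most
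$$\nu M\,(\|\mathbf z\|+\|Y\|)\,(1+\operatorname{Len}(T)).$$
Chevet's inequality gives $\mathbb E\|Y\|\le\mathbb E\|\mathbf z\|+\sqrt d\,\mathbb E\max_i|z_i|\le\sqrt n+C\sqrt{d\log n}$. Apply Markov's inequality. ∎

Work on $\mathcal E$, and let $\Delta=\theta-\theta^\circ$. Then $|m|\le\|\Delta\|$ and $\|\Delta(0)\|\le2|m(0)|=O_{\mathbb P}(d^{-1/2})$. By (5),
$$\dot\Delta=V_H(\theta)-V_H(\theta^\circ)+\gamma\,\theta^\star+\sqrt\delta\,F'(m)(\theta^\star-m\theta).\tag{14}$$

**Part (a).** With probability tending to one, Proposition B.3 holds and $H(\theta^\circ(0))\ge-\sqrt a/2$. Since $\frac d{dt}H(\theta^\circ)=\|g\|^2$ and $H$ is bounded, there is a time $t_0\le C$ at which $\|g\|\le\varepsilon/2$.

While $\|g\|\le\varepsilon$, we have $\frac d{dt}\|g\|^2=2\langle g,Ag\rangle\le-2\lambda\|g\|^2$. Hence $\|g\|$ decays exponentially after $t_0$. It follows that $\operatorname{Len}(\infty)\le C$ and that $\lambda_1(Q(\theta^\circ(t)))\le-\lambda$ for all $t\ge t_0$.

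The assumption $n=o(d^{k-1})$ gives $\epsilon_d\le C\sqrt{(\log d)/d}$. It also gives $\sqrt\delta\,\epsilon_d^{k-2}\to0$, as one sees by treating the cases $\delta\ge\log n$ and $\delta<\log n$ separately.

Fix a constant $K$. While $\|\Delta\|\le K\epsilon_d$, the last term of (14) has norm at most $C\sqrt\delta\,\|\Delta\|^{k-1}=o(1)\|\Delta\|$. Apply (6) with $p=\theta^\circ$, noting that $|\langle\Delta,\theta^\circ\rangle|=\|\Delta\|^2/2$. For large $\delta_0$ and $d$,
$$\frac d{dt}\|\Delta\|\le\begin{cases}C\|\Delta\|+|\gamma|,&t\le t_0,\\-\frac\lambda2\|\Delta\|+|\gamma|,&t\ge t_0.\end{cases}$$
Thus $\|\Delta(t)\|\le C(\|\Delta(0)\|+\sup|\gamma|)$ until the first time $\|\Delta\|$ reaches $K\epsilon_d$, with $C$ independent of $K$. By Lemma D.1, for large $K$ this bound is below $K\epsilon_d$ with probability as close to one as we wish. On that event, the level $K\epsilon_d$ is never reached. Hence $\sup_t|m(t)|=O_{\mathbb P}(\epsilon_d)$. ∎

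**Part (b).** Now $\epsilon_d\le2/\sqrt d$ for large $d$, and $\operatorname{Len}(1)\le C$. By symmetry, assume $m(0)>0$. For large $K$, with probability as close to one as we wish,
$$m(0)\ge\frac1{K\sqrt d},\qquad\sup_{t\le1}|\gamma(t)|\le K^2m(0).$$
In particular, $\sqrt\delta\,m(0)^{k-2}\to\infty$.

Consider a time interval $[0,t]\subset[0,1]$ on which $m\le1/2$ and $\dot m\ge\frac12\sqrt\delta\,F'(m)$. On this interval, (14) gives
$$\tfrac d{dt}\|\Delta\|\le C\|\Delta\|+K^2m(0)+2\dot m.$$
So $\|\Delta\|\le C_Km$, and therefore $|\langle V_H(\theta),\theta^\star\rangle|\le|\gamma|+C\|\Delta\|\le C_K'm$. These two bounds also hold at time zero.

On the other hand, $\sqrt\delta\,F'(m)\ge c\sqrt\delta\,m(0)^{k-2}m$, which is much larger than $C_K'm$. By (5), $\dot m\ge(\frac34-o(1))\sqrt\delta\,F'(m)$. By continuity, the assumed inequality therefore persists until $t=1$ or $m=1/2$.

It implies $\dot m\ge c\sqrt\delta\,m^{k-1}$. So $m$ reaches $1/2$ within time $C/(\sqrt\delta\,m(0)^{k-2})=o(1)$. Apply Lemma A.2. ∎

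## Appendix E. Proof of Theorem 3

Apply Lemma B.2 with $\mathcal K=\{\lambda_1(Q)\le\eta\}$, and put $x=\mu+3\eta$. If $\widetilde S\in\mathcal K^\eta$, then
$$xI-\widetilde B\succeq\eta I,\qquad D+\widetilde w^\top(x-\widetilde B)^{-1}\widetilde w\le x.$$
Outside a negligible event, the first inequality forces $x\ge2\sqrt b$. On the event that the first inequality holds, Chernoff's bound over $\widetilde w$ shows that the second has conditional probability at most
$$e^{td(x-D)}\det\big(I+2\beta t(x-\widetilde B)^{-1}\big)^{-1/2}.$$

Apply Lemma B.1 to the bounded Lipschitz functions $u\mapsto\log(1+2\beta t/\max(x-u,\eta))$. Outside a negligible event, the logarithm of the determinant is at least
$$N\big(\Phi(x+\eta+2\beta t)-\Phi(x+\eta)-\eta\big).$$

Cover the range $2\sqrt b-3\eta\le\mu\le C_0$ by finitely many intervals of length $\eta$. On the interval around $\mu_0$, use (9) with $\mathbf t=(0,(\mu_0+t\Gamma_{12})/(a+b),-t)$. This gives
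$$\limsup\frac1d\log\mathbb E\big[e^{-tdD}\mathbf 1\{|\mu-\mu_0|\le\eta\}\big]\le-\frac{\mu_0^2}{2(a+b)}-t\rho\mu_0+\frac{\Gamma_\perp t^2}2+C\eta.$$
By uniform continuity of $\Phi$, the right side of Lemma B.2 is at most $\Xi(t)$ plus a term that vanishes as $\eta\downarrow0$. Fix $\eta$ so that it is negative.

Then, for large $d$ and $\delta$, with probability at least $1-e^{-cd}$, every equatorial point with $\|g\|\le\varepsilon$ has $\lambda_1(Q)>\eta$. By Lemma A.3, for small $m_0$, every critical point of $f$ with $|m|\le m_0$ has a positive Hessian eigenvalue. By Lemma A.2, all other critical points satisfy $1-m^2\le C/\delta$. This proves the first claim.

If $f$ is analytic, every gradient trajectory on the sphere converges to a critical point (Łojasiewicz, 1984). The initial points that converge to a critical point with an expanding direction form a null set. This follows from the center-stable manifold theorem for the time-one map (Shub, 1987) and a countable cover, as in Panageas and Piliouras (2017). The second claim follows. ∎

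## Appendix F. Proofs of the corollaries

**Corollary 1.** Let $p$ be the standard Gaussian density, and let $c_0=\int p^3=1/(2\pi\sqrt3)$. For GELU, $\sigma''=p-p''$. Integration by parts gives
$$\mathbb E\sigma'^2=\frac{1+4c_0}3,\qquad\mathbb E\sigma''^2=3c_0,\qquad\tfrac12\mathbb E[(h^2-1)\sigma'^2]=\mathbb E[h\sigma'\sigma'']=\frac{2c_0}3.$$
Since $c_0<1/5$, we have $b<a$. Also $\Lambda=2c_0(\kappa-1)/(1+4c_0)$, which is the stated formula.

For $i\ge1$, the coefficient $\mathbb E[\sigma\,\mathrm{He}_{2i}]=(p*p)^{(2i-2)}(0)-(p*p)^{(2i)}(0)$ has sign $(-1)^{i-1}$. For the target,
$$\mathbb E\big[y\,e^{tz-t^2/2}\big]=(-1)^{k/2+1}s^{-k-1}\,t^k\,e^{-(1-s^{-2})t^2/2}.$$
Its Hermite coefficients vanish below degree $k$, and they have sign $(-1)^{i-1}$ in each degree $2i\ge k$. So the information exponent is $k$, and $L'<0$ on $(0,1]$.

Finally, with $u=s/\sqrt{2s^2-1}$,
$$\kappa=\frac{\mathbb E[h^2\,\mathrm{He}_k(uh)^2]}{(2s^2-1)\,\mathbb E[\mathrm{He}_k(uh)^2]}.$$
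This is continuous in $s$. It tends to $2k+1\ge9>3+\pi\sqrt3$ as $s\downarrow1$, and to $0$ as $s\to\infty$. ∎

**Corollary 2.** Add $R\,T(y)\psi(h)$ to $\ell$, with $T$ bounded and $\psi$ odd. The symmetry $x\mapsto-x$ shows that the population loss is unchanged. As $R\to\infty$, the values $b/a$ and $\Lambda$ converge to those of the added term. With $T=1$ and $\psi(h)=h$, both limits are zero. This proves the first claim.

For the second claim, let $T$ be the indicator of $\{\mathbb E[z^2\mid y]>\sqrt2\}$. Then $\kappa_T:=\mathbb E[T^2z^2]/\mathbb E[T^2]>\sqrt2$. Take $\psi'(h)=\exp((1-s^{-2})h^2/4)$ with $s>1$. The added term has
$$\frac ba=\frac{(s-1/s)^2}4,\qquad\Lambda=\frac{(\kappa_T-1)(s^2-1)}2.$$
For $s$ slightly below $1+\sqrt2$, we get $b<a$ and $\Lambda>1$. A smooth even cutoff of $\psi'$ far from the origin preserves both inequalities and makes the derivatives bounded. ∎

**Corollary 3.** Let $\sigma_0$ be even, with its first nonzero Hermite coefficient in degree $k$. Put $\sigma(z)=\sigma_0(sz)e^{-(s^2-1)z^2/2}$ with $s>1$. For every polynomial $P$,
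$$\mathbb E[\sigma(z)P(z)]=s^{-1}\,\mathbb E[\sigma_0(z)P(z/s)].$$
So $\sigma$ also has information exponent $k$.

For both choices of $\sigma_0$ below, $\sigma$ is analytic and bounded, with bounded derivatives. The series for $F$ has nonnegative coefficients, so the standing assumption holds. The parameters of $\Xi$ converge as $s\downarrow1$, and $\Xi(t)$ is continuous in them. It therefore suffices to check the criterion for $\sigma_0$. The criterion is unaffected by rescaling the loss.

*The case $k=4$.* Take $\sigma_0=\mathrm{He}_4/\sqrt{24}$. From $\mathbb E[z^2\sigma_0^2]=9$ and $\mathbb E[z^4\sigma_0^2]=123$, we get
$$a=4,\qquad b=12,\qquad\beta=108,\qquad\rho=0,\qquad\Gamma_\perp=1272.$$
Take $t=\sqrt{12}/432$ and write $\mu=\sqrt{12}\,x$. Let $\Phi_1,G_1$ be the functions in (10) with $b=1$. The expression defining $\Xi(t)$ becomes
$$\frac{1+\log3}2+\frac32\Phi_1(x)-\frac12\Phi_1\big(x+\tfrac12\big)-\frac{3x^2}8+\frac x{36}+\frac{53}{1296},\qquad x\ge2.$$
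Its derivative is negative at $x=2$. The derivative is also decreasing, because $G_1$ is convex and decreasing. Evaluating at $x=2$ gives
$$\Xi(t)=\tfrac12\log\tfrac32-\tfrac{35}{162}<-0.01.$$

*General $k$.* Let $\sigma_0$ be $\cosh(Rz)$ with its Hermite components of degree below $k$ removed, and let $R\to\infty$. The removed polynomial has coefficients of size at most $R^{O(1)}e^{R^2/2}$, while $\cosh(Rz)$ has $L^2$ norm of order $e^{R^2}$. The cross terms between $e^{Rz}$ and $e^{-Rz}$ are polynomially bounded.

After normalization, the moments that enter $\Xi$ therefore agree with those of $\varphi=e^{Rz+Rh-2R^2}$, up to errors $R^{O(1)}e^{-R^2/2}$. For this $\varphi$, the weight $\varphi^2$ shifts the means of $z$ and $h$ to $2R$. Hence
$$a=R^2,\qquad b=R^4,\qquad\Gamma_{12}=4R^6,\qquad\Gamma_{22}=R^4(16R^4+16R^2+2).$$
It follows that $\rho\sim4R^2$ and $\Gamma_\perp\sim32R^6$.

Since $b>a$, the function $\Sigma$ is decreasing on $[0,\infty)$, so $\Sigma\le\Sigma(0)=\frac12\log(b/a)$. Take $t=2\sqrt b\,(\rho-1)/\Gamma_\perp$, and discard the nonpositive term of $\Xi$ that involves $\beta$. This gives
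$$\Xi(t)\le\frac12\log\frac ba-\frac{2b(\rho-1)^2}{\Gamma_\perp}=\log R-(1+o(1))R^2,$$
which is negative for large $R$. ∎
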